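# Iterated Quaternion Higher-Order Singular Value Decomposition: Random Phases and Sparse Cores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over the real or complex numbers, nothing is gained by applying the higher-order singular value decomposition (HOSVD) to its own core. We ask what happens over the quaternions, for the one-sided (L-QHOSVD) and two-sided (TS-QHOSVD) decompositions. Give the singular vectors random unit quaternion factors, and skip an SVD when its Gram matrix is diagonal up to a relative threshold. We prove that, for every input and almost surely, (i) iterated TS-QHOSVD becomes orthogonal in all modes, and (ii) iterated L-QHOSVD approaches the tensors with at most one nonzero entry in each fiber. Without the threshold, the same holds when the limiting singular values of each mode are distinct. For L-QHOSVD of matrices without the threshold, a diagonal matrix with decreasing, distinct, positive entries is stable if all consecutive ratios are below $(\sqrt{1+e}-1)/\sqrt e\approx0.563$, and unstable if one exceeds it. Finally, if the unitary factors are chosen freely, $\Theta(n^{N-2})$ mode products are necessary and sufficient to diagonalize the balanced unfolding of every $n\times\cdots\times n$ tensor of order $N$.

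## 1 Introduction

The HOSVD [3] and its sequential form [14] reduce a real or complex tensor to an ordered, all-orthogonal core. This core is final: its unfoldings have diagonal Gram matrices, so a second decomposition returns the same singular values.

Miao et al. [9] extended the sequential HOSVD to quaternion tensors using left mode products (L-QHOSVD). They obtained orthogonality in one mode. Ya and Yang [15] divided the modes between left and right products (TS-QHOSVD). They obtained orthogonality in the first and last modes, and orthogonality of real parts in the others. Other work restores commutativity by using real factors in the inner modes [6], makes the multiplication order part of a CP model [10], or studies optimal truncation of transform-based SVDs [7].

The cores of [9, 15] need not be final. Moreover, quaternion products in different modes do not commute, so two sweeps cannot in general be merged into one. This suggests a question that, to our knowledge, has not been studied:

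> What happens if the quaternion HOSVD is applied to its own core again and again?

One might hope to recover all-orthogonality. We show that much more happens, because the unit factors (*phases*) left undetermined by one SVD affect the next SVD.

- The tail energies never increase, whatever the phases (Theorem 1).
- With random phases and a positive threshold, every summand in the inner product of two slices tends to zero almost surely (Theorem 2). For L-QHOSVD, this forces the core to become sparse. Without a threshold, the conclusion holds when the limiting singular values are distinct in each mode (Theorem 3).
- For L-QHOSVD of square matrices without a threshold, a stable diagonal core with distinct positive entries must decay geometrically. We find the critical ratio (Theorem 4).
- With freely chosen unitary factors, the only invariants are the singular values of one unfolding. For equal mode sizes and a balanced split, we determine up to an absolute constant how many mode products diagonalize it (Theorem 5 and Corollary 1).

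The sparse limit has no complex counterpart. Supports with at most one point in each fiber are called *free*. For $n\ge4$, a generic complex $n\times n\times n$ tensor has no free support in any choice of bases [2]; explicit examples are given in [13].

Several tools are borrowed. The potential function and the threshold come from Jacobi's eigenvalue method [11], and small moments are a standard device in stochastic stability [8]. Section 5 adapts the quantum Shannon decomposition [12]. Optimal orders for complex circuits with two-site gates are known [1], whereas each of our factors acts on a single mode. Quaternionic circuits were introduced in [5].

Sections 2 and 3 fix notation and describe the effect of phases. Section 4 analyzes the iteration, Section 5 treats exact diagonalization, and Section 6 lists what remains open.

## 2 Preliminaries

**Notations.** Tensors $\mathcal T,\mathcal S$ lie in $\mathbb H^{I_1\times\cdots\times I_N}$, with $N\ge2$ and all $I_k\ge2$. The slice with $k$-th index $\alpha$ is $\mathcal S_{i_k=\alpha}$. A fiber is obtained by fixing all indices but one. We write $|\mathcal S|$ for the entrywise modulus and $\operatorname{off}\mathbf G$ for the off-diagonal part of a matrix. The group $\mathrm{Sp}(n)$ of unitary $n\times n$ quaternion matrices has real dimension $n(2n+1)$. A *random phase matrix* is diagonal, with independent entries uniform on the unit sphere of $\mathbb H$.

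Following [15], the inner products are $\langle\mathcal A,\mathcal B\rangle_L=\sum a\bar b$ and $\langle\mathcal A,\mathcal B\rangle_R=\sum\bar ab$, summed over corresponding entries. The mode products are
$$(\mathbf U\times_k^L\mathcal T)_{\cdots\alpha\cdots}=\sum_\beta u_{\alpha\beta}\,t_{\cdots\beta\cdots},\qquad(\mathcal T\times_k^R\mathbf V)_{\cdots\alpha\cdots}=\sum_\beta t_{\cdots\beta\cdots}\,v_{\beta\alpha}.$$

We use the quaternion QR decomposition and SVD, Weyl's inequality for Hermitian matrices, and the following facts.

**Proposition 1** ([16], [4]).

i) Every matrix in $\mathrm{Sp}(n)$ equals $\mathbf X\mathbf E\mathbf X^H$, with $\mathbf X\in\mathrm{Sp}(n)$ and $\mathbf E$ complex, diagonal and unitary.

ii) (CS decomposition) Every matrix in $\mathrm{Sp}(2n)$ equals
$$\begin{pmatrix}\mathbf A_1&\\&\mathbf A_2\end{pmatrix}\begin{pmatrix}\cos\Theta&-\sin\Theta\\ \sin\Theta&\cos\Theta\end{pmatrix}\begin{pmatrix}\mathbf B_1&\\&\mathbf B_2\end{pmatrix},$$
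with $\mathbf A_i,\mathbf B_i\in\mathrm{Sp}(n)$ and $\Theta$ real diagonal.

Fix $1\le m\le N$. Modes $1,\dots,m$ are *left modes*, and the others are *right modes*. The Gram matrix $\mathbf G_k(\mathcal S)$ has entries $\langle\mathcal S_{i_k=\alpha},\mathcal S_{i_k=\beta}\rangle$, using the left inner product for $k\le m$ and the right one for $k>m$. The tensor is *all-orthogonal* if every $\mathbf G_k$ is diagonal.

In TS-QHOSVD, Processor 1 starts from $\mathcal L=\mathcal T$ and visits $k=m,\dots,1$. It writes $\mathbf G_k(\mathcal L)=\mathbf U\Lambda\mathbf U^H$ with nonincreasing eigenvalues and replaces $\mathcal L$ by $\mathbf U^H\times_k^L\mathcal L$. Processor 2 visits $k=m+1,\dots,N$ in the same way, using right products. The core is obtained by applying all these factors to $\mathcal T$. The choice in [15] is $m=\lceil N/2\rceil$, and $m=N$ gives L-QHOSVD.

## 3 Gram Matrices under Left and Right Products

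### 3.1 Local orthogonality

Let $\mathbf M(\mathcal S)\in\mathbb H^{P\times Q}$ be the unfolding whose rows are indexed by the left modes and whose columns are indexed by the right modes. Thus $P=I_1\cdots I_m$ and $Q=I_{m+1}\cdots I_N$, with $Q=1$ if $m=N$. Unitary left products in left modes multiply $\mathbf M$ by unitary matrices on the left. Unitary right products in right modes do so on the right. The two kinds therefore commute.

Put $\rho=\mathbf M\mathbf M^H$. For a left mode $k$, write a row index as $(\alpha,r)$, where $\alpha=i_k$ and $r$ collects the other left indices. Then
$$\mathbf G_k(\alpha,\beta)=\sum_r\rho_{(\alpha,r),(\beta,r)}.\tag{3.1}$$

**Definition 1.** For $k\le m$, let
$$D_k(\mathcal S)=\sum_r\sum_{\alpha\ne\beta}|\rho_{(\alpha,r),(\beta,r)}|^2,\qquad D^L=\max_{k\le m}D_k.$$
Define $D^R$ in the same way from $\mathbf M^H\mathbf M$ and the right modes, with $D^R=0$ if $m=N$. A tensor is *locally orthogonal* if $D^L=D^R=0$.

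Local orthogonality says that every summand of (3.1) vanishes when $\alpha\neq\beta$, and likewise on the right. It therefore implies all-orthogonality. For $N=3$ and $m=2$, the condition $D^L=0$ says that any two fibers $\mathcal S(i,j,:)$ sharing $i$ or $j$ are left orthogonal. For $m=N$ we have $|\rho_{xy}|=|s_x||s_y|$, so local orthogonality means that **each fiber has at most one nonzero entry**.

Since $\overline{\mathcal T\times_k^R\mathbf V}=\mathbf V^H\times_k^L\overline{\mathcal T}$, entrywise conjugation exchanges the roles of the two processors. We give proofs for the left modes only.

**Lemma 1.**

i) A unitary product in a mode $j\ne k$ preserves the diagonal of $\mathbf G_k$.

ii) Unitary right products in right modes preserve $\rho$, and hence $\mathbf G_k$ and $D_k$ for $k\le m$.

iii) Diagonal unitary left products in left modes preserve every $D_k$, $k\le m$.

*Proof.* In i), the product acts isometrically on each mode-$k$ slice. In ii), $\mathbf M$ is multiplied on the right by a unitary matrix. In iii), each row of $\mathbf M$ is multiplied on the left by a unit quaternion, which preserves every $|\rho_{xy}|$. ∎

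### 3.2 Random phases

Over $\mathbb C$, phases in the other modes cancel from (3.1). Over $\mathbb H$, they rotate the imaginary parts of the summands and so destroy cancellation between them. The next lemma quantifies this and is proved in Appendix A.

**Lemma 2.** Fix $\mathcal S$ and a left mode $k$. Apply independent random phase matrices by left products, first in mode $k$ and then once in each other left mode, in any fixed order. The resulting tensor $\mathcal S'$ satisfies
$$\mathbb P\Big(\|\operatorname{off}\mathbf G_k(\mathcal S')\|_F^2\ge\tfrac14D_k(\mathcal S)\Big)\ge3^{-m}.$$

## 4 An Iterated Quaternion HOSVD

### 4.1 The proposed iteration

**Example 1.** Let $N=m=2$ and
$$\mathbf S=\begin{pmatrix}2&2\mathbf i\\1&-\mathbf i\end{pmatrix},\qquad\mathbf S'=\begin{pmatrix}1&0\\0&\mathbf j\end{pmatrix}\mathbf S=\begin{pmatrix}2&2\mathbf i\\ \mathbf j&\mathbf k\end{pmatrix}.$$
Both have $\mathbf G_1=\operatorname{diag}(8,2)$ and $\operatorname{Re}\mathbf G_2=\operatorname{diag}(5,5)$. Thus both are ordered, orthogonal in mode 1, and weakly orthogonal in the sense of [15]. However, $\mathbf G_2(1,2)$ equals $-3\mathbf i$ for $\mathbf S$ and $-5\mathbf i$ for $\mathbf S'$. The next squared singular values are $(8,2)$ and $(10,0)$, respectively. One further sweep reduces $\mathbf S'$ to a single nonzero entry.

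An iteration must therefore specify the phases. We choose them uniformly at random.

**Algorithm 1 (Iterated TS-QHOSVD).** The inputs are $\mathcal T$, $m$, and a threshold $\theta\in[0,\frac14]$.

*Processor 1.* Set $\mathcal L=\mathcal T$. In sweep $t=1,2,\dots$, perform the following step for $k=m,\dots,1$.

1. If $t>1$ and $\|\operatorname{off}\mathbf G_k(\mathcal L)\|_F^2<\theta D^L(\mathcal L)$, set $\mathbf U=\mathbf I$. Otherwise call the step *active*, and choose a unitary $\mathbf U$ that diagonalizes $\mathbf G_k(\mathcal L)$ with nonincreasing eigenvalues.
2. Draw a fresh random phase matrix $\Phi$ and set $\mathcal L\leftarrow(\Phi\mathbf U^H)\times_k^L\mathcal L$.

*Processor 2.* On its own copy of $\mathcal T$, do the same for $k=m+1,\dots,N$, using $D^R$ and right products with $\mathbf V\Phi$.

*Output.* The core $\mathcal S_t$ is obtained by applying the factors of the first $t$ sweeps to $\mathcal T$.

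Any measurable rule may select $\mathbf U$ before $\Phi$ is drawn. By Lemma 1 ii), the processors never need to communicate. When $\theta=0$, each sweep is exactly a TS-QHOSVD of the previous core, since $\mathbf U\Phi^H$ is another matrix of left singular vectors.

Number the steps of Processor 1 by $s$. Let $g_s$ be the value of $\|\operatorname{off}\mathbf G_k\|_F$ just before step $s$ if that step is active, and let $g_s=0$ otherwise. Put $\lambda_\alpha^{(k)}(t)=\|(\mathcal S_t)_{i_k=\alpha}\|_F^2$.

**Theorem 1.** For every $\theta\in[0,\frac14]$ and every realization of the phases:

i) *Ordering:* $\lambda_1^{(k)}(t)\ge\dots\ge\lambda_{I_k}^{(k)}(t)$ for all $k$ and $t\ge1$.

ii) *Monotonicity:* every tail energy $\sum_{\alpha>r}\lambda_\alpha^{(k)}(t)$ is nonincreasing in $t$. Hence each $\lambda_\alpha^{(k)}(t)$ converges.

iii) *Summability:* $\sum_sg_s^2\le m\|\mathcal T\|_F^4$.

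*Proof.* By Lemma 1 i), only active steps in mode $k$ change the diagonal of $\mathbf G_k$. Such a step replaces this diagonal $\mu$ by the ordered eigenvalue vector $\lambda$. The first sweep is active throughout, which gives i).

We have $\mu_\alpha=\sum_\beta|u_{\alpha\beta}|^2\lambda_\beta$, and $(|u_{\alpha\beta}|^2)$ is doubly stochastic. Thus $\lambda$ majorizes $\mu$, which gives ii).

Finally, $\|\lambda\|_2^2=\|\mathbf G_k\|_F^2=\|\mu\|_2^2+g_s^2$ and $\|\lambda\|_2^2\le\|\mathcal T\|_F^4$. Telescoping in each left mode gives iii). ∎

We call the square roots of the limits in ii) the *limiting singular values*.

**Remark 1.** Truncating $\mathcal S_t$ and undoing the factors gives a squared error at most the sum of the discarded tail energies. This bound never increases with $t$.

Also, let $\theta=0$ and suppose each side has at most two modes, as in [15] for $N\le4$. Then each $\mathbf G_k(\mathcal S_t)$ is either diagonal or the next matrix its processor diagonalizes. By iii), $\operatorname{off}\mathbf G_k(\mathcal S_t)\to0$ for all $k$, even with nonrandom phases.

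### 4.2 Convergence

**Theorem 2.** Let $0<\theta\le\frac14$. For every $\mathcal T$,
$$\mathbb E\sum_{t\ge1}D^L(\mathcal S_t)\le\frac{2m\,3^m}{\theta}\|\mathcal T\|_F^4,\tag{4.1}$$
and the same bound holds for $D^R$ with $N-m$ in place of $m$. Consequently, almost surely:

i) *Local orthogonality:* the distance from $\mathcal S_t$ to the set of locally orthogonal tensors tends to zero.

ii) *All-orthogonality:* $\operatorname{off}\mathbf G_k(\mathcal S_t)\to0$ for every $k$.

iii) *Sparsity:* if $m=N$, the distance from $\mathcal S_t$ to the set of tensors with at most one nonzero entry per fiber tends to zero.

The constant in (4.1) does not depend on the sizes $I_k$. The tensors in iii) have at most $I_1\cdots I_N/\max_kI_k$ nonzero entries.

*Proof.* Let $\mathcal F_t$ be the history through sweep $t$, and let $\mathcal L_t$ be the tensor then held by Processor 1. Put
$$\Delta_t=D^L(\mathcal L_t)=D^L(\mathcal S_t),\qquad\Gamma_t=\sum_{s\text{ in sweeps }t+1,\,t+2}g_s^2.$$
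Theorem 1 gives $\sum_t\Gamma_t\le2m\|\mathcal T\|_F^4$.

Let $k$ be the smallest left mode with $D_k(\mathcal L_t)=\Delta_t$. Define a *phase-only run*, which starts from $\mathcal L_t$ and uses the actual phase matrices of sweeps $t+1$ and $t+2$, but always takes $\mathbf U=\mathbf I$. Let $E_t$ be the event that this run satisfies
$$\|\operatorname{off}\mathbf G_k\|_F^2\ge\Delta_t/4$$
just before the mode-$k$ step of sweep $t+2$.

The phases preceding the mode-$k$ step of sweep $t+1$ preserve $D_k$. The next $m$ steps visit each left mode once, starting with $k$. Conditioning on the preceding phases and applying Lemma 2, we get
$$\mathbb P(E_t\mid\mathcal F_t)\ge3^{-m}.\tag{4.2}$$

The actual run agrees with the phase-only run until its first active step. Until then, $D^L$ equals $\Delta_t$. On $E_t$, an active step occurs no later than the mode-$k$ step of sweep $t+2$, because $\theta\le\frac14$. The first active step has $g_s^2\ge\theta\Delta_t$. Therefore
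$$\Gamma_t\ge\theta\Delta_t\mathbf 1_{E_t}.$$
Taking expectations, using (4.2) and summing over $t$ proves (4.1).

In particular, $D^L(\mathcal S_t)$ and $D^R(\mathcal S_t)$ tend to zero almost surely. The cores lie on a compact sphere, and by continuity all their accumulation points are locally orthogonal. This gives i). Statements ii) and iii) follow from the discussion after Definition 1. ∎

The next result covers the iteration without a threshold. It also gives convergence of the moduli.

**Theorem 3.** Let $0\le\theta\le\frac14$. Almost surely, on the event that the limiting singular values are pairwise distinct within each mode, conclusions i)–iii) of Theorem 2 hold and the norms of all rows and columns of $\mathbf M(\mathcal S_t)$ converge. If $m=N$, then on this event $|\mathcal S_t|$ converges to a tensor with at most one nonzero entry per fiber.

*Proof.* We may assume that each $\mathbf U$ has a real nonnegative diagonal. Indeed, the unit factors needed for this can be absorbed into $\Phi$, which remains uniform and independent of the past. We work on the stated event and consider only sufficiently late steps. Implied constants may depend on the sizes and the realization.

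At an active step, write $\mathbf G_k=\operatorname{diag}(\mu)+\mathbf K$, with eigenvalues $\lambda$. The eigenvector equation gives
$$(\lambda_\beta-\mu_\alpha)u_{\alpha\beta}=(\mathbf K\mathbf U)_{\alpha\beta}.$$
The vectors $\lambda$ and $\mu$ have the same limit, whose entries are distinct. Hence
$$u_{\alpha\beta}=O(g_s)\quad(\alpha\ne\beta),\qquad u_{\alpha\alpha}=1-O(g_s^2).\tag{4.3}$$
This also holds at inactive steps. Throughout sweeps $t+1$ and $t+2$, the actual and phase-only runs therefore differ by $O(\sqrt{\Gamma_t})$.

We claim that $\sum_t\Delta_t<\infty$. For $\theta>0$ this follows from (4.1). For $\theta=0$ all steps are active, so on $E_t$ the mode-$k$ step of sweep $t+2$ satisfies
$$\sqrt{\Gamma_t}\ge g_s\ge\tfrac12\sqrt{\Delta_t}-O(\sqrt{\Gamma_t}).$$
Thus $\sum_t\Delta_t\mathbf 1_{E_t}<\infty$. Along even $t$, and separately along odd $t$, the partial sums of
$$\Delta_t\big(\mathbf 1_{E_t}-\mathbb P(E_t\mid\mathcal F_t)\big)$$
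form a martingale with bounded increments. Such a martingale converges almost surely on the event that it is bounded above. Hence $\sum_t\Delta_t\mathbb P(E_t\mid\mathcal F_t)<\infty$, and (4.2) proves the claim. Conclusions i)–iii) follow as before.

A mode-$k$ step changes the squared norm of row $(\alpha,r)$ to
$$\sum_{\beta,\beta'}\bar u_{\beta\alpha}\,\rho_{(\beta,r),(\beta',r)}\,u_{\beta'\alpha}.$$
By (4.3), the change is $O(g_s^2+g_s\sqrt{D_k})$. During sweep $t+1$, comparison with the phase-only run gives $\sqrt{D_k}\le\sqrt{\Delta_t}+O(\sqrt{\Gamma_t})$. The total change in that sweep is thus $O(\Gamma_t+\Delta_t)$, which is summable. ∎

If every $I_k=2$, then $\lambda_1^{(k)}-\lambda_2^{(k)}$ never decreases. In this case the hypothesis of Theorem 3 holds as soon as one sweep produces distinct singular values in each mode. In general, some hypothesis is needed when $\theta=0$.

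**Example 2.** Let $N=m=2$, let $\theta=0$, and start from a real orthogonal matrix $\mathbf O$ with no zero entry. If the current left unfolding $\mathbf B$ is unitary, then $\mathbf U=\mathbf B\mathbf O^T$ is a valid choice. The step produces $\Phi\mathbf O$, and the next unfolding $\mathbf O^T\Phi$ is again unitary. Under this tie-breaking rule the core never becomes sparse.

### 4.3 The matrix case

Ya and Yang [15] observed that L-QHOSVD of a matrix need not be an SVD. Iterating it amounts to alternating an SVD with a transposition. Diagonal matrices with distinct ordered moduli are fixed up to phases, and we now examine their stability. Put
$$r_*=\frac{\sqrt{1+e}-1}{\sqrt e}=0.5630\ldots$$

**Theorem 4.** Run Algorithm 1 with $N=m=2$ and $\theta=0$ on $\mathbf A\in\mathbb H^{n\times n}$. Let $\mathbf A_*=\operatorname{diag}(a_1,\dots,a_n)$, where $a_1>\dots>a_n>0$.

i) *Stability.* Suppose $a_{l+1}/a_l<r_*$ for all $l$. For every $\varepsilon>0$ there is $\delta>0$ with the following property. If $\||\mathbf A|-\mathbf A_*\|_F<\delta$, then with probability at least $1-\varepsilon$ the matrices $|\mathcal S_t|$ stay within $\varepsilon$ of $\mathbf A_*$ and converge geometrically to a diagonal matrix.

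ii) *Instability.* Suppose $a_{l+1}/a_l>r_*$ for some $l$. There is $\varepsilon>0$ such that every neighborhood of $\mathbf A_*$ contains a matrix whose limiting singular values are almost surely at distance at least $\varepsilon$ from $(a_1,\dots,a_n)$.

iii) *Global behavior for $n=2$.* If $\bar{\mathbf A}\mathbf A^T$ is not real, then almost surely $|\mathcal S_t|$ converges to a matrix $\operatorname{diag}(b_1,b_2)$ with $b_2\le r_*b_1$.

*Proof.* Let $\mathbf B_s$ be the left unfolding to be decomposed after $s$ steps, so that $\mathbf B_0=\mathbf A^T$. Put $\mathbf H_s=\mathbf B_s^H\mathbf B_s$. Write the SVD as $\mathbf B_s=\mathbf U\Sigma\mathbf W$, with singular values $\sigma_i$. After absorbing unit factors into $\Phi=\operatorname{diag}(q_i)$, we may assume that $\mathbf W$ has a real nonnegative diagonal. Then $\mathbf B_{s+1}=(\Sigma\Phi\mathbf W)^T$, and
$$\mathbf H_s=\mathbf W^H\Sigma^2\mathbf W,\qquad\mathbf H_{s+1}(i,j)=\sigma_i\sigma_j\sum_l\bar w_{il}\,\bar q_iq_j\,w_{jl}.\tag{4.4}$$
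In particular, the diagonal of $\mathbf H_{s+1}$ is the spectrum of $\mathbf H_s$. As in Theorem 1, the spectra increase in the majorization order, and $\mathbf K_s=\operatorname{off}\mathbf H_s$ tends to zero.

*The one-step recursion.* Write $h_{ij}$ and $h'_{ij}$ for the entries of $\mathbf H_s$ and $\mathbf H_{s+1}$. When $\mathbf H_s$ is near $\mathbf A_*^2$, the equation $\mathbf W\mathbf H_s=\Sigma^2\mathbf W$ gives
$$w_{ii}=1-O(\|\mathbf K_s\|_F^2),\qquad w_{ij}=\frac{h_{ij}}{\sigma_i^2-\sigma_j^2}+O(\|\mathbf K_s\|_F^2)\quad(i\ne j).$$
Insert this into (4.4), and use the identity $\bar hp-p\bar h=2\operatorname{Im}p\times\operatorname{Im}h$, where $\times$ is the cross product in $\mathbb R^3$. For $i<j$ we obtain, uniformly in the phases,
$$h'_{ij}=\gamma_{ij}\,\operatorname{Im}(\bar q_iq_j)\times\operatorname{Im}h_{ij}+O(\|\mathbf K_s\|_F^2),\qquad\gamma_{ij}=\frac{2\sigma_i\sigma_j}{\sigma_i^2-\sigma_j^2}.\tag{4.5}$$

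For $n=2$, formula (4.5) is exact whenever $\sigma_1>\sigma_2$, with no smallness assumption. If $h_{12}=0$, both sides vanish. Otherwise $w_{11}=w_{22}=c>0$ and $w_{21}=-\bar w_{12}$. With $p=\bar q_1q_2$, equation (4.4) then reads
$$h_{12}=c(\sigma_1^2-\sigma_2^2)w_{12},\qquad h'_{12}=c\,\sigma_1\sigma_2(\bar w_{12}p-p\bar w_{12}).$$

The quaternion $p=\bar q_iq_j$ is uniform on the unit sphere of $\mathbb R^4$. For a fixed unit vector $v\in\mathbb R^3$, the quantity $\xi=|\operatorname{Im}p\times v|^2$ is the sum of two squared orthonormal coordinates of $p$. It is therefore uniform on $[0,1]$, and
$$\mathbb E\log\sqrt\xi=-\tfrac12,\qquad\mathbb E\,\xi^{\nu/2}=\frac2{2+\nu}\quad(\nu>0).\tag{4.6}$$
Moreover, $\gamma_{ij}=2r/(1-r^2)$ with $r=\sigma_j/\sigma_i$. This function increases with $r$ and equals $\sqrt e$ at $r=r_*$.

*Proof of iii).* Initially $\operatorname{Im}h_{12}\ne0$, so $\sigma_1>\sigma_2$. The gap $\sigma_1^2-\sigma_2^2$ never decreases and $\mathbf K_s\to0$. Hence $\mathbf W\to\mathbf I$, and the moduli of the cores converge to a diagonal matrix.

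By the exact recursion, step $s$ multiplies $|\operatorname{Im}h_{12}|$ by $\gamma_{12}\sqrt{\xi_s}$. The $\xi_s$ are independent and uniform on $[0,1]$; if $\operatorname{Im}h_{12}=0$, define $\xi_s$ using any fixed $v$. Suppose the limiting ratio exceeds $r_*$. Then $\gamma_{12}$ is bounded below by a constant greater than $\sqrt e$. By (4.6) and the strong law of large numbers, $|\operatorname{Im}h_{12}|\to\infty$ outside a null event. This is impossible, since $|h_{12}|\le\|\mathbf A\|_F^2$.

*Proof of ii).* Obtain $\mathbf A$ from $\mathbf A_*$ by putting $\delta\mathbf i$ in position $(l,l+1)$, with $\delta>0$ small. Then $\operatorname{Im}h_{l,l+1}\ne0$. Consider the event that the limiting singular values lie within $\varepsilon$ of $(a_i)$. The partial sums of the squared singular values are monotone, so on this event all intermediate singular values lie within $O(\varepsilon+\delta)$ of $(a_i)$.

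For small $\varepsilon$ and $\delta$ they are distinct, and $\gamma_{l,l+1}$ stays above a constant greater than $\sqrt e$. By induction, $\mathbf H_s$ agrees with $\mathbf A_*^2$ outside the block $\{l,l+1\}$, and this block follows the exact $2\times2$ recursion. The argument for iii) shows that the event has probability zero.

*Proof of i).* At $\mathbf A_*^2$, all $\gamma_{ij}$ are less than $\sqrt e$. Choose $\nu\in(0,1)$ so small that $2\gamma_{ij}^\nu/(2+\nu)<1$ there for all $i<j$. Put $V_s=\sum_{i<j}|\mathbf H_s(i,j)|^\nu$. The errors in (4.5) contribute $O(V_s^2)$ to $V_{s+1}$. By (4.6), there are a neighborhood $\mathcal U$ of $\mathbf A_*^2$ and $\kappa\in(0,1)$ such that
$$\mathbb E(V_{s+1}\mid\text{past})\le\kappa V_s\qquad\text{whenever }\mathbf H_s\in\mathcal U.$$

Let $\tau$ be the first exit time from $\mathcal U$. Then $\mathbb E(V_s\mathbf 1_{\tau\ge s})\le\kappa^sV_0$. By Markov's inequality and a union bound, with probability at least $1-\varepsilon$,
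$$V_s\le\frac{\kappa^{s/2}V_0}{\varepsilon(1-\sqrt\kappa)}\qquad\text{for all }s\le\tau.$$
By Weyl's inequality, each diagonal entry moves by at most $\|\mathbf K_s\|_F=O(V_s^{1/\nu})$ from $\mathbf H_s$ to $\mathbf H_{s+1}$. On the displayed event, the total movement up to time $\tau$ therefore tends to zero with $\delta$.

For small $\delta$ it follows that $\tau=\infty$, and that $\mathbf H_s$ stays arbitrarily close to $\mathbf A_*^2$ and converges geometrically to a diagonal matrix. Up to transposition, the moduli of the core are $\sigma_i|w_{ij}|$, which proves i). ∎

## 5 Exact Diagonalization and the Number of Factors

We now allow arbitrary unitary factors and ask what repeated mode products can achieve. A *mode matrix* is the $P\times P$ matrix by which one unitary left product in a left mode multiplies $\mathbf M$. Over $\mathbb C$, products of mode matrices are only Kronecker products.

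**Theorem 5.** Let $n=\max_{k\le m}I_k$ and $R=P/n$. Every matrix in $\mathrm{Sp}(P)$ is a product of at most $19R^2$ mode matrices. Almost every matrix in $\mathrm{Sp}(P)$ requires at least $\frac45R^2$.

*Proof.* *Lower bound.* Products of $\ell$ mode matrices form a finite union of smooth images of manifolds of dimension at most $\ell n(2n+1)$. They form a null set unless
$$\ell\ge\frac{P(2P+1)}{n(2n+1)}\ge\frac45R^2.$$

*Upper bound.* Start with a largest mode and add the others one at a time. At each stage, $P$ and $R$ refer to the modes already present. Let $f$ be the worst-case number of factors for $\mathrm{Sp}(P)$, and let $f_0$ be that for complex diagonal unitary matrices. Initially $R=f=f_0=1$.

Add a mode of size $d\ge2$, and view the new matrices as $d\times d$ arrays of $P\times P$ blocks. Write $[\mathbf X]=\operatorname{diag}(\mathbf X,\dots,\mathbf X)$, which costs no more than $\mathbf X$. Let $\mathbf J_b$ be the mode matrix of the new mode that multiplies block row $b$ by $\mathbf j$. For real diagonal $\Psi$, we have $\mathbf je^{\mathbf i\Psi}\mathbf j^{-1}=e^{-\mathbf i\Psi}$.

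*Diagonal matrices.* Given real diagonal $\Theta_1,\dots,\Theta_d$, put $\Psi_b=(\Theta_1-\Theta_b)/2$ for $b\ge2$ and $\Psi_1=\Theta_1-\sum_{b\ge2}\Psi_b$. Then
$$\operatorname{diag}(e^{\mathbf i\Theta_1},\dots,e^{\mathbf i\Theta_d})=[e^{\mathbf i\Psi_1}]\prod_{b=2}^d\mathbf J_b[e^{\mathbf i\Psi_b}]\mathbf J_b^{-1}.$$
After merging adjacent factors in the new mode, this costs at most $d(f_0+1)$. By induction, $f_0\le3R-2$ at every stage.

For $\mathbf E=e^{\mathbf i\Theta}$, let $\mathbf E_{(b)}$ be block diagonal, with $\mathbf E$ in position $b$ and identities elsewhere. Since
$$\mathbf E_{(b)}=[e^{\mathbf i\Theta/2}]\,\mathbf J_b\,[e^{-\mathbf i\Theta/2}]\,\mathbf J_b^{-1},$$
it costs at most $2f_0+2\le6R-2$.

*Eliminating one block.* Consider two blocks in the same block column, in block rows $a$ and $b$. By the QR decomposition, some element of $\mathrm{Sp}(2P)$ acting on these rows annihilates the block in row $b$. Take its CS decomposition. The factor $\operatorname{diag}(\mathbf A_1,\mathbf A_2)$ can be dropped without losing the zero.

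Write $\mathbf B_2\mathbf B_1^H=\mathbf X\mathbf E\mathbf X^H$ by Proposition 1 i). The matrix
$$[\mathbf X]\,\mathbf E_{(b)}\,[\mathbf X^H\mathbf B_1]$$
multiplies block row $b$ by $\mathbf B_2$ and all other block rows by $\mathbf B_1$. The middle CS factor is the conjugate of $\operatorname{diag}(e^{\mathbf i\Theta},e^{-\mathbf i\Theta})$ by the mode matrix acting as $\frac1{\sqrt2}\begin{pmatrix}1&1\\-\mathbf i&\mathbf i\end{pmatrix}$ on the indices $a,b$. The elimination therefore costs at most
$$2f+3(6R-2)+2\le2f+18R.\tag{5.1}$$
It mixes no block rows other than $a$ and $b$.

*Completing the reduction.* Given a matrix in $\mathrm{Sp}(dP)$, eliminate its $d(d-1)/2$ blocks below the diagonal, column by column, using the diagonal block as pivot. Earlier zeros are preserved. The result is unitary and block triangular, so it is $\operatorname{diag}(\mathbf W_1,\dots,\mathbf W_d)$.

For $b=2,\dots,d$ in turn, write $\mathbf W_1\mathbf W_b^H=\mathbf X\mathbf E\mathbf X^H$ for the current blocks, and multiply by $\mathbf E_{(b)}[\mathbf X^H]$. This makes block $b$ equal to block 1, preserves earlier equalities, and costs at most $f+6R$. A final $f$ factors remove the common block.

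The new worst-case cost $f'$ thus satisfies
$$f'\le\tfrac12d(d-1)(2f+18R)+(d-1)(f+6R)+f\le d^2f+9d^2R.$$
Hence $f'/(dR)^2\le f/R^2+9/R$. Since $R$ starts at 1 and at least doubles at each stage, $f/R^2\le1+9\cdot2=19$ throughout. ∎

**Corollary 1.** Allow unitary left products in the left modes and unitary right products in the right modes.

i) A tensor $\mathcal S$ can be reached from $\mathcal T$ if and only if $\mathbf M(\mathcal S)$ and $\mathbf M(\mathcal T)$ have the same singular values. For $m=N$, every tensor can be reduced to at most one nonzero entry.

ii) Let all $I_k=n$ and $m=\lceil N/2\rceil$. Then $56n^{N-2}$ products suffice to make $\mathbf M$ real diagonal for every tensor. Almost every tensor requires more than $n^{N-2}$.

*Proof.* Part i) follows from Theorem 5, its right-hand version, and the SVD.

For even $N$, the two unitary factors of the SVD of $\mathbf M$ cost at most $38n^{N-2}$ in total. For $N=2m-1$, regard mode $m$ as the added mode in the preceding proof, with $R=n^{m-2}$. Then $\mathbf M$ is a column of $n$ square blocks. By (5.1), each of the lower $n-1$ blocks can be eliminated with at most $56R^2$ products. The SVD of the remaining block costs at most $38R^2$. The total is at most $56nR^2=56n^{N-2}$.

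The tensors that can be diagonalized with at most $n^{N-2}$ products lie in finitely many smooth images of manifolds of dimension at most
$$n^{N-2}\,n(2n+1)+n^{\lfloor N/2\rfloor}\le3n^N.$$
The tensor space has real dimension $4n^N$, so they form a null set. ∎

## 6 Conclusions

The core of a quaternion HOSVD can be decomposed further. With random phases and a positive threshold, repetition almost surely yields local orthogonality in the limit, which for L-QHOSVD means at most one nonzero entry per fiber. This does not by itself save storage, since the factors accumulate. For exact diagonalization in the setting of Corollary 1 ii), they must carry as many parameters as the tensor, up to a constant factor.

Three questions remain open for $\theta=0$:

- For almost every input, are the nonzero limiting singular values almost surely distinct within each mode?
- Does the global bound of Theorem 4 iii) extend to all consecutive ratios for almost every $n\times n$ matrix with $n\ge3$? For these sizes we have proved only the local statements i) and ii).
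- Is a diagonal matrix stable when its largest consecutive ratio equals $r_*$?

## A Proof of Lemma 2

Assume $D_k>0$, since otherwise there is nothing to prove. Let $\mathcal V$ be the real Euclidean space of arrays of pure quaternions indexed by the pairs $\alpha\ne\beta$. A unit quaternion $q$ acts isometrically on $\mathcal V$ by $v\mapsto qv\bar q$. For uniform $q$, we have $\mathbb E(qv\bar q)=0$.

Let $q_\alpha$ be the phases in mode $k$. For each value $r$ of the other left indices, put
$$v_r=\Big(\operatorname{Im}\big(q_\alpha\rho_{(\alpha,r),(\beta,r)}\bar q_\beta\big)\Big)_{\alpha\ne\beta},\qquad c_r=\sum_{\alpha\ne\beta}|\rho_{(\alpha,r),(\beta,r)}|^2.$$
Each quaternion inside $\operatorname{Im}$ is uniform on a sphere about the origin of $\mathbb R^4$. Hence $\mathbb E\|v_r\|^2=\frac34c_r$. Since $\|v_r\|^2\le c_r$, we also have
$$\mathbb E\|v_r\|^4\le\tfrac43\big(\mathbb E\|v_r\|^2\big)^2.$$

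By (3.1), $\operatorname{Im}\mathbf G_k(\mathcal S')$ is obtained from the $v_r$ by summing over the other $m-1$ left modes, in the order in which their phases are applied. Each summation has the form
$$v=\sum_iX_i,\qquad X_i=p_iv_i\bar p_i,$$
where the $p_i$ are independent uniform phases, independent of the family $(v_i)$.

Condition on $(v_i)$. The $X_i$ are then independent and centered, with fixed norms. Writing $Z=\sum_i\|v_i\|^2$, we obtain
$$\mathbb E\big(\|v\|^2\mid(v_i)\big)=Z,\qquad\mathbb E\big(\|v\|^4\mid(v_i)\big)=Z^2+4\sum_{i<j}\mathbb E\big(\langle X_i,X_j\rangle^2\mid(v_i)\big)\le3Z^2.$$
Suppose that $\mathbb E\|v_i\|^4\le C(\mathbb E\|v_i\|^2)^2$ for all $i$. Minkowski's inequality gives $\mathbb EZ^2\le C(\mathbb EZ)^2$, with no independence needed among the $v_i$. Thus each summation adds the second moments and multiplies $C$ by at most 3.

For $Y=\|\operatorname{Im}\mathbf G_k(\mathcal S')\|_F^2$, it follows that
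$$\mathbb EY=\tfrac34D_k,\qquad\mathbb EY^2\le\tfrac43\,3^{m-1}(\mathbb EY)^2.$$
The Paley–Zygmund inequality now gives
$$\mathbb P\big(Y\ge\tfrac14D_k\big)=\mathbb P\big(Y\ge\tfrac13\mathbb EY\big)\ge\frac49\cdot\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge3^{-m}.$$
The diagonal of $\mathbf G_k$ is real, so $\|\operatorname{off}\mathbf G_k(\mathcal S')\|_F^2\ge Y$. ∎
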